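# A Fourth-Root Approximation for Minimum-Size Majoritary and Path Explanations of Tree Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract**

A majoritary reason explains the prediction of a random forest by fixing enough features to force the votes of a majority of its trees. Finding a smallest one is NP-hard, also when only features on the decision paths may be used. We show that, for every $\varepsilon>0$, both problems have a deterministic polynomial-time $O(|F|^{1/4+\varepsilon})$-approximation, where $|F|$ is the number of nodes of the forest. Under the Hypergraph Dense-versus-Random conjecture, the exponent $1/4$ is optimal. For forests of fixed depth $d$ on $n$ features, we obtain the ratio $n^{d/(\sqrt d+1)^2+\varepsilon}$, up to a polylogarithmic factor in $|F|$. Under the same conjecture, this exponent is optimal up to an additive $O(d^{-3/2}\log d)$. The algorithms extend to tree-specific explanations of boosted trees. We also show that the logarithmic guarantee previously stated for a greedy algorithm does not hold for forests.

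## 1 INTRODUCTION

Random forests and boosted trees are standard classifiers for tabular data, and their predictions often have to be justified. Formal explainability does this with *abductive explanations*: sets of feature values that force the prediction whatever the other features are. For forests, recognizing an irredundant abductive explanation is already intractable [10]. Audemard et al. [1] therefore introduced *majoritary reasons*, which force a majority of the trees one by one and can be checked in polynomial time. *Tree-specific explanations* [2] play the same role for boosted trees.

An explanation should also be short. Computing a minimum-size majoritary reason (`minMAJ`) is NP-hard [1]. Bounia [5] showed that it remains so when only features on the decision paths are allowed (`PminMAJ`). He proposed a greedy algorithm based on submodular cover, stated an instance-dependent guarantee for it, and conjectured that a ratio $O(\log n)$ can be attained, where $n$ is the number of features. Submodularity has since been used for global explanations as well [3]. For forests, however, the vote destroys submodularity, and the stated guarantee fails (Example 1). This leaves open how well a smallest majoritary reason can be approximated.

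The closest results come from combinatorial optimization. If every tree is a conjunction, the problem is Minimum $k$-Union: choose $k$ out of $m$ sets with the smallest union. Chlamtáč, Dinitz and Makarychev [7] approximate it within $m^{1/4+\varepsilon}$ and show that this is optimal under their Hypergraph Dense-versus-Random conjecture. A general tree, unlike a conjunction, can be forced in exponentially many minimal ways, and the best way depends on the other trees. Chlamtáč, Makarychev and Vakilian [8] handle such choices in their algorithm for Minimum Monotone Satisfying Assignment at depth four. Combined with their randomized encoding of a cardinality constraint, it gives the ratio $\tilde O(|F|^{1/3})$ for forests. We know of no better general bound in terms of $|F|$.

**Contributions and Main Motivation.** Our aim is to find the guarantee that efficient algorithms can offer. All the following results hold for both `minMAJ` and `PminMAJ`.

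1. Every forest admits an $O(|F|^{1/4+\varepsilon})$-approximation in deterministic polynomial time (Theorem 1).
2. Forests of fixed depth $d$ admit the ratio $O(n^{\theta_d+\varepsilon}\log^4|F|)$, where $\theta_d=d/(\sqrt d+1)^2$ (Theorem 2).
3. Both bounds extend to tree-specific explanations of boosted trees, with an extra factor $O(\log^2|F|)$ and no dependence on the leaf values (Theorem 3).
4. Under the Dense-versus-Random conjecture, the exponent $1/4$ is optimal, and the best exponent of $n$ at depth $d$ is $1-2/\sqrt d+3/d+O(d^{-3/2}\log d)$ (Theorem 4).

Our algorithm follows the log-density approach of Bhaskara et al. [4] and of [7], which alternately narrows and widens a set of candidates. The new ingredient is a linear program that decides which opposing leaves of each tree to follow. When this program is infeasible, its dual gives a cheap partial explanation. When it is feasible, one of two moves increases a bounded potential. The lower bound $1/4$ is a direct transfer of the argument of [7], whereas the lower bound for fixed depth uses the branching of the trees.

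## 2 PRELIMINARIES

**Notations.** We write $[n]=\{1,\dots,n\}$. For a nonnegative vector $p$ and a set $C$ of coordinates, $p(C)=\sum_{i\in C}p_i$, and $\|p\|$ is the sum of all coordinates of $p$.

### 2.1 DECISION TREES AND RANDOM FORESTS

A decision tree over $\{0,1\}^n$ tests one feature at each internal node and no feature twice on a path. Its leaves carry labels in $\{0,1\}$. A forest $F=\{T_1,\dots,T_m\}$ outputs $1$ when more than half of its trees do. Its size $|F|$ is its total number of nodes. Its depth is the largest number of tests on a root-to-leaf path.

We explain an instance $x$ with $F(x)=1$. The other class is handled by exchanging the labels, since our algorithms accept any required number of votes.

### 2.2 ABDUCTIVE EXPLANATIONS

A set $S\subseteq[n]$ *secures* $T_j$ if $T_j(x')=1$ for every $x'$ that agrees with $x$ on $S$.

**Definition 1** ([1, 5])**.** A *majoritary reason* is an inclusion-minimal set that secures at least $\lfloor m/2\rfloor+1$ trees. It is a *path-majoritary reason* if each of its features is tested on the path of $x$ in some tree that votes $1$. The problems `minMAJ` and `PminMAJ` ask for a smallest reason of each kind.

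A set securing a majority can be pruned to a minimal one in polynomial time, so we ignore minimality. We let $V$ be the set of allowed features: all those occurring in $F$ for `minMAJ`, and the path features for `PminMAJ`. We denote the optimum by $\mathrm{opt}$.

The greedy algorithm of [5] uses the following function $\mu$. If $S$ secures a majority, then $\mu(S)=0$. Otherwise $\mu(S)$ counts the pairs $(j,x')$ such that $T_j(x)=1$, $T_j(x')=0$, and $x'$ agrees with $x$ on $S$. The algorithm repeatedly adds the feature that decreases $\mu$ the most. Its analysis assumes that $\mu$ is supermodular.

**Example 1.** Let $n\ge5$ and $x=(1,\dots,1)$. Let $T$ output $0$ exactly on the points that have a single zero, located in $\{1,2\}$. Define $T'$ in the same way with $\{3,\dots,n\}$. Both have size $O(n^2)$. Take the forest made of $T$, two copies of $T'$, and two trees that are constantly $1$. Then
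$$\mu(\emptyset)=2n-2,\qquad \mu(\{1\})=\mu(\{2\})=2n-3,\qquad \mu(\{1,2\})=0,$$
so $\mu$ is not supermodular. The greedy algorithm returns $\{3,\dots,n\}$, which is inclusion-minimal, whereas $\mathrm{opt}=2$. Its ratio is thus $(n-2)/2$, while the bound stated for forests in [5] is at most $1+\ln(2n)$ here.

## 3 PROBLEM FORMULATION

**Main idea.** Securing one tree is a hitting set problem [9]. For a leaf of $T_j$, call *clause* the set of features of $V$ on which the path to that leaf contradicts $x$. The leaf is reachable by a point agreeing with $x$ on $S\subseteq V$ exactly when $S$ misses this clause. Let $\mathcal C_j$ be the family of clauses of the $0$-leaves of $T_j$. Then $S$ secures $T_j$ if and only if it meets every member of $\mathcal C_j$.

**Problem 1** (Quota cover)**.** Given families $\mathcal C_1,\dots,\mathcal C_m$ of subsets of $V$ and a quota $K$, find a smallest $S\subseteq V$ that *secures* at least $K$ families, that is, meets all their clauses.

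A family containing an empty clause cannot be secured, and we discard it. A family with no clause is already secured, so we remove it and lower the quota. Put
$$V_j=\bigcup_{C\in\mathcal C_j}C,\qquad \deg(i)=|\{j:i\in V_j\}|,\qquad \deg(C)=\sum_{i\in C}\deg(i),\qquad \Sigma=\sum_j|V_j|.$$
Let $N\ge2$ be an upper bound on $|V|$, $m$, $\Sigma$ and the total number of clauses. For a forest we can take $N=|F|$. Set $H=\lceil1+\ln N\rceil$, so that $1+\frac12+\dots+\frac1N\le H$.

A vector $p\in\mathbb Q_{\ge0}^V$ *secures* family $j$ if $p(C)\ge1$ for all $C\in\mathcal C_j$. It suffices to work with vectors, by the following classical result.

**Proposition 1** (Lovász [11])**.** If $p\ge0$ satisfies $p(C)\ge1$ for each of at most $N$ given sets $C$, then the greedy algorithm finds a set of size at most $H\|p\|$ meeting all of them.

## 4 APPROXIMATION ALGORITHMS

### 4.1 SECURING A FEW TREES AT A GOOD PRICE

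In this subsection $k,r,\rho$ are positive integers, every family is nonempty, and some unknown set $S^*$ with $|S^*|\le k$ secures at least $r$ families. Define
$$t=\rho k,\qquad \delta=r/t,\qquad b=\min(r,t).$$
A *step* is a pair $(p,J)$ such that $1\le|J|\le r$, the vector $p$ secures every family in $J$, and $\|p\|\le2|J|/\delta$. A step thus pays at most $2\rho k/r$ per family.

We search for a step among *weightings* $w\in[0,1]^m$ of the families. For such a $w$, let
$$y=\sum_jw_j,\qquad \lambda=2\delta\max(H,y/r).$$
The program $\mathrm{LP}(w)$ distributes the weight of each family over its clauses without overloading any feature. Its variables are $u_{j,C}\ge0$ for $C\in\mathcal C_j$. Writing
$$u_j(i)=\sum_{C\in\mathcal C_j:\,i\in C}u_{j,C},\qquad u(i)=\sum_ju_j(i),$$
its constraints are, for all $j$ and $i$,
$$\sum_{C\in\mathcal C_j}u_{j,C}=w_j,\qquad u_j(i)\le\delta,\qquad u(i)\le\lambda. \tag{1}$$

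**Lemma 1.** If $\mathrm{LP}(w)$ is infeasible, a step can be found in polynomial time.

*Proof.* By Farkas' lemma, we can compute nonnegative vectors $p,p^1,\dots,p^m$ indexed by $V$ such that
$$\sum_jw_jz_j>\lambda\|p\|+\delta\sum_j\|p^j\|,\qquad\text{where } z_j=\min_{C\in\mathcal C_j}\bigl(p(C)+p^j(C)\bigr).$$
Call $j$ *useful* if $z_j>\delta\|p^j\|$. Every other $j$ satisfies $w_jz_j\le\delta\|p^j\|$, so
$$\sum_{j\text{ useful}}w_jz_j>\lambda\|p\|. \tag{2}$$
Renumber the useful families so that $z_1\ge z_2\ge\dots\ge z_g>0$.

Some $s\le\min(r,g)$ satisfies $sz_s\ge\delta\|p\|$. Otherwise, $z_s\le\delta\|p\|/\min(s,r)$ for every $s\le g$. Since the weights are at most $1$ and sum to $y$, the left side of (2) would then be at most $\delta\|p\|(H+y/r)\le\lambda\|p\|$, a contradiction.

For this $s$, the vector $p/z_s+\sum_{j\le s}p^j/z_j$ dominates $(p+p^j)/z_j$ for each $j\le s$. It therefore secures families $1,\dots,s$. Its norm is at most $s/\delta+s/\delta$. ∎

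When the program is feasible, we use its solution to form new weightings.

> **Algorithm 1: Search for a step**
>
> **Input:** the families, $k$, $r$, $\rho$, and an integer $\tau\ge2$.
>
> Start from $w=(1,\dots,1)$ and explore the following search tree down to depth $\lfloor\log_\tau N\rfloor$. At a weighting $w$:
>
> 1. If $\mathrm{LP}(w)$ is infeasible, stop and return the step of Lemma 1. Otherwise take a basic solution $u$.
> 2. (*Focus.*) If $y\ge rH$, create one child for each $i\in V$, given by $w'_j=u_j(i)/\min(1,\delta)$.
> 3. (*Spread.*) If $y<rH$, create a single child, given by $w'_j=\max_{i\in V_j}u(i)/\lambda$.

By (1), we have $u_j(i)\le\min(1,\delta)$ and $u(i)\le\lambda$, so all children lie in $[0,1]^m$. The constraint matrix has entries $0$ and $1$, so the common denominator of the weights gains only polynomially many bits per level.

The analysis follows the weight placed on a well-chosen group of families secured by $S^*$. We select this group with Rosenthal's harmonic potential [12]. For a set $R$ of families, let $d_R(i)=|\{j\in R:i\in V_j\}|$.

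**Lemma 2.** There is a nonempty set $R$ of families secured by $S^*$ such that
$$\sum_{i\in S^*\cap V_j}\frac1{d_R(i)}\le\frac{kH}{r}\qquad\text{for every } j\in R.$$

*Proof.* Let $\Phi(R)=\sum_{i\in S^*}\sum_{s=1}^{d_R(i)}1/s$. Among the nonempty sets of families secured by $S^*$, choose $R$ minimizing $\phi=\Phi(R)/|R|$. Comparison with the set of all secured families gives $\phi\le kH/r$. For $j\in R$, the sum in the statement equals $\Phi(R)-\Phi(R\setminus\{j\})$. By minimality, this is at most $\phi|R|-\phi(|R|-1)=\phi$. ∎

Fix this $R$, and let $h=\sum_{j\in R}w_j$. For a child $w'$, define $y'$ and $h'$ in the same way as $y$ and $h$.

**Lemma 3.** Suppose that every clause satisfies $\deg(C)\le G\delta$, and that $\mathrm{LP}(w)$ is feasible.

(a) After a focus move, some child satisfies $y'\le2y/b$ and $h'\ge\rho h/b$.

(b) After a spread move, the child satisfies $y'\le Gy$ and $h'\ge\rho h/(2H^2)$.

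*Proof.* Let $S^\circ=\{i\in S^*:d_R(i)>0\}$. Every clause of a family in $R$ meets $S^\circ$, so
$$\sum_{i\in S^\circ}\sum_{j\in R}u_j(i)\ge h. \tag{3}$$

(a) Here $\lambda=2y/t$, and $t\min(1,\delta)=b$. By (3), some $i\in S^\circ$ has $\sum_{j\in R}u_j(i)\ge h/k$. Its child satisfies
$$y'=\frac{u(i)}{\min(1,\delta)}\le\frac{2y}b,\qquad h'\ge\frac h{k\min(1,\delta)}=\frac{\rho h}b.$$

(b) Here $\lambda=2\delta H$. Bounding each maximum by a sum gives
$$y'\le\frac1\lambda\sum_i\deg(i)\,u(i)=\frac1\lambda\sum_j\sum_{C\in\mathcal C_j}u_{j,C}\deg(C)\le\frac{G\delta y}\lambda\le Gy.$$
For $j\in R$, the coefficients $\frac{r}{kH\,d_R(i)}$, over $i\in S^\circ\cap V_j$, sum to at most $1$ by Lemma 2. Hence
$$w'_j\ge\frac r{kH\lambda}\sum_{i\in S^\circ\cap V_j}\frac{u(i)}{d_R(i)}.$$
When we sum over $j\in R$, each $i\in S^\circ$ occurs exactly $d_R(i)$ times. With (3), this gives
$$h'\ge\frac r{kH\lambda}\sum_{i\in S^\circ}u(i)\ge\frac{rh}{2k\delta H^2}=\frac{\rho h}{2H^2}.\qquad∎$$

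**Proposition 2.** Suppose that every clause satisfies $\deg(C)\le G\delta$, and that for some $a\in[0,1]$,
$$\rho\ge2H^2\tau\max\bigl(b^{1-a},G^a\bigr). \tag{4}$$
Then Algorithm 1 returns a step.

*Proof.* Consider the potential $\Psi=h/y^a$. At the root, $h\ge1$ and $y\le N$, so $\Psi\ge N^{-a}$. For every weighting with $h>0$, we have $h\le y\le N$, so $\Psi\le N^{1-a}$.

By Lemma 3, a focus move has a child for which $\Psi$ is multiplied by at least $\rho/(2b^{1-a})$. A spread move multiplies it by at least $\rho/(2H^2G^a)$. Both factors are at least $\tau$ by (4).

If all the explored programs were feasible, we could make $\lfloor\log_\tau N\rfloor+1$ such moves and multiply $\Psi$ by more than $N$. This is impossible, so one of the programs is infeasible. ∎

### 4.2 APPROXIMATION OF MINIMUM-SIZE MAJORITARY REASONS

It remains to enforce the degree condition and to assemble the steps.

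> **Algorithm 2: Quota cover**
>
> **Input:** the families, the quota $K$, and integers $k,\rho,\tau$.
>
> Set $p=0$ and $t=\rho k$. While $K>0$, perform the following *phase*:
>
> 1. Set $r=\lceil K/2\rceil$, and compute $\Sigma$ and the degrees for the current families.
> 2. Add to $p$ the vector $p^0_i=t\deg(i)/\Sigma$. Delete every clause with $p^0(C)\ge1$, and remove the families that become empty.
> 3. While fewer than $r$ families have been removed in this phase, obtain a step from Algorithm 1, add its vector to $p$, and remove its families.
> 4. Decrease $K$ by the number of families removed in this phase.
>
> Finally, round $p$ by Proposition 1, applied to the original clauses of the removed families.

We first test whether the empty set is a solution. We then run Algorithm 2 for every $k\le|V|$, discard the runs that fail, and keep the smallest solution.

**Lemma 4.** Let $k=\mathrm{opt}\ge1$. Suppose that, in every phase, condition (4) holds with $G=\Sigma/r$ for some $a\in[0,1]$. Then each phase adds at most $5t$ to $\|p\|$, and Algorithm 2 returns a solution of size at most $10\rho H^2\,\mathrm{opt}$.

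*Proof.* Let $S^*$ be optimal. At the start of every phase, $S^*$ secures at least $K$ of the remaining families. During line 3, at most $r-1$ of these have been removed, so $S^*$ still secures at least $K-r+1\ge r$ families.

A clause that survives line 2 has $\deg(C)<\Sigma/t=G\delta$, and later deletions only decrease degrees. Proposition 2 therefore applies to each call of Algorithm 1.

Line 2 costs $\|p^0\|=t$. The steps of a phase remove fewer than $2r$ families, so together they cost at most $4r/\delta=4t$. Each phase at least halves $K$, so there are at most $1+\log_2N\le2H$ phases. The final $p$ secures all removed families and has norm at most $10tH$. Rounding loses a further factor $H$. ∎

**Theorem 1.** For every integer $\tau$ with $2\le\tau\le N$, Problem 1 can be approximated within $O(\tau N^{1/4}\log^4N)$ in deterministic time $N^{O(\log_\tau N)}$.

In particular, for every fixed $\varepsilon>0$, `minMAJ` and `PminMAJ` have deterministic polynomial-time $O(|F|^{1/4+\varepsilon})$-approximations. They also have $O(|F|^{1/4}\log^4|F|)$-approximations in quasi-polynomial time.

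*Proof.* Take $\rho=2H^2\tau\lceil N^{1/4}\rceil$. In a given phase, let $a=\log_Nr\in[0,1]$. Since $b\le r$ and $G\le N/r$,
$$\max\bigl(b^{1-a},G^a\bigr)\le N^{a(1-a)}\le N^{1/4}.$$
Thus (4) holds, and Lemma 4 gives the ratio. There are polynomially many calls of Algorithm 1, each exploring a tree of degree at most $N$ and depth at most $\log_\tau N$. The two special cases correspond to $\tau=\lceil N^{\varepsilon/2}\rceil$, for $\varepsilon\le1$, and to $\tau=2$. ∎

### 4.3 FORESTS OF BOUNDED DEPTH

We now measure the ratio by the number of features, as in the conjecture of [5]. The decision paths are useful here even for `minMAJ`: a tree of depth $d$ that votes $1$ is secured by the at most $d$ features on its path.

**Theorem 2.** Fix $d\ge1$ and $\varepsilon>0$, and let $\theta_d=d/(\sqrt d+1)^2$. On forests of depth at most $d$ over $n\ge2$ features, `minMAJ` and `PminMAJ` can be approximated within $O(n^{\theta_d+\varepsilon}\log^4|F|)$ in deterministic polynomial time.

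*Proof.* Take $\tau=\lceil n^\varepsilon\rceil$ and $\rho=2H^2\tau\,4^d\lceil n^{\theta_d}\rceil$. If $t\ge n$, the set $V$ is a good enough solution. Otherwise, partition $V$ into at most $q=\lceil n/t\rceil\le2n/t$ blocks of size at most $t$.

Suppose that a phase begins with $m'$ families. Each of them is secured by a union of at most $d$ blocks. Some such union therefore secures at least $m'/q^d$ families, and we find it by enumeration. If $m'\ge rq^d$, we replace lines 2 and 3 by adding this union, at cost at most $dt$, and removing the families that it secures.

Otherwise we run the phase unchanged. Since $|V_j|<2^d$,
$$G=\Sigma/r\le2^dq^d\le4^d(n/t)^d.$$
Write $t=n^z$ with $0<z<1$, and choose $a=z/(z+d(1-z))$. Then
$$z(1-a)=d(1-z)a=\Bigl(\frac1z+\frac1{d(1-z)}\Bigr)^{-1}\le\Bigl(1+\frac1{\sqrt d}\Bigr)^{-2}=\theta_d,$$
by the Cauchy–Schwarz inequality. As $b\le t$, we obtain $\max(b^{1-a},G^a)\le4^dn^{\theta_d}$, so (4) holds.

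Every phase costs at most $\max(5,d)\,t$, and the proof of Lemma 4 gives the ratio. Each search tree has at most $n^{\log_\tau N}\le N^{1/\varepsilon}$ nodes per level. ∎

**Remark 1.** For Minimum $k$-Union with sets of size at most $d+1$, the same exponent $\theta_d$ is attainable. Let $P$ consist of the $t$ elements of largest degree, and let $\Delta$ be the least degree in $P$. At least $t\Delta/(d+1)$ sets meet $P$, and each lies in the union of $P$ and at most $d$ blocks. If $t\Delta/(d+1)\ge rq^d$, one such union ends the phase. Otherwise, use the indicator vector of $P$ as $p^0$. The surviving clauses are singletons of degree at most $\Delta<(d+1)q^d\delta$, and the proof proceeds as before. For sets of size three on $n$ elements, the exponent is $6-4\sqrt2<0.344$, compared with $2/5$ in [6].

### 4.4 BOOSTED TREES

In a boosted ensemble $F$, the leaves carry rational values, and $F(x)=1$ when $\sum_jT_j(x)>0$. Let $\mathrm{low}_j(S)$ be the least value of $T_j$ on the points that agree with $x$ on $S$. A *tree-specific explanation* [2] is a minimal set $S$ with $\sum_j\mathrm{low}_j(S)>0$. In the path version, $V$ consists of the features on the paths of $x$ in all the trees.

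**Theorem 3.** Theorems 1 and 2 hold for minimum-size tree-specific explanations, with or without the path restriction. The ratios are multiplied by $O(\log^2|F|)$, and the running times by a polynomial in the input length.

*Proof.* Let $\mathcal C_j(v)$ be the family of clauses of the leaves of $T_j$ with value less than $v$. A set $S$ secures $\mathcal C_j(v)$ if and only if $\mathrm{low}_j(S)\ge v$. If this family has no empty clause, the path of $x$ in $T_j$ secures it. Hence the algorithms above apply to any choice of one such family per tree. Let $A$ be their ratio, and let $S^*$ be an optimal explanation. As before, we guess $k=|S^*|$.

Let $v_j$ be the largest leaf value $v$ of $T_j$ for which a vector of norm at most $k$ secures $\mathcal C_j(v)$. It is found by linear programming, and $v_j\ge\mathrm{low}_j(S^*)$. Put
$$\Lambda=\sum_jv_j,\qquad \ell_j(S)=\max\bigl(0,v_j-\mathrm{low}_j(S)\bigr),\qquad e(S)=\sum_j\ell_j(S)-\Lambda.$$
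Then $e(S^*)<0$, so $\Lambda>0$. Any set with $e(S)<0$ satisfies $\sum_j\mathrm{low}_j(S)>0$. We construct such a set in three stages.

First, $S^*$ secures all the families $\mathcal C_j(v_j-\Lambda)$. Proposition 1 gives a set $S$ of size at most $Hk$ that does the same, and then $e(S)\le m\Lambda$.

Second, suppose that $e=e(S)\ge\Lambda/m$. The numbers $\max(0,\ell_j(S)-\ell_j(S^*))$ sum to more than $e$. So for some $s\le m$, at least $s$ of them are at least $e/(sH)$. For each $s$, approximate Problem 1 with quota $s$ on the families
$$\mathcal C_j\bigl(v_j-\ell_j(S)+e/(sH)\bigr),\qquad\text{for the } j\text{ with }\ell_j(S)\ge e/(sH).$$
One of these instances is solved by $S^*$, so the smallest output has size at most $Ak$. Adding it to $S$ lowers $e(S)$ by at least $e/H$. After $O(H^2)$ repetitions, $e(S)<\Lambda/m$.

Third, if $e(S)\ge0$ still holds, then some tree has $\ell_j(S)\ge\Lambda/m$. By the definition of $v_j$ and Proposition 1, we can secure $\mathcal C_j(v_j)$ with at most $Hk$ further features. This makes $e(S)$ negative. The total size is $O(AH^2k)$. ∎

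If all the trees are nondecreasing in every feature, setting the free features to $0$ minimizes all of them at once. For such ensembles, majoritary and tree-specific explanations coincide with the usual sufficient reasons, and the guarantees apply to those as well.

## 5 LOWER BOUNDS

We use the following case of an average-case conjecture of [7], stated for randomized algorithms.

**Conjecture 1** (Hypergraph Dense versus Random)**.** Fix an integer $c\ge3$ and reals $0<\beta<\alpha<c-1$ and $0<\kappa<1/2$. No randomized polynomial-time algorithm on $c$-uniform hypergraphs with $\nu$ vertices does both of the following with probability $1-o(1)$:

- accept every hypergraph in which some set of at most $\nu^\kappa$ vertices contains at least $\nu^{\kappa(1+\beta)}$ edges;
- reject the random hypergraph in which each $c$-set is an edge independently with probability $\nu^{\alpha+1-c}$.

**Theorem 4.** Assume Conjecture 1, and let $\varepsilon>0$. No randomized polynomial-time algorithm approximates `minMAJ` or `PminMAJ` within either of the following ratios.

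(a) The ratio $|F|^{1/4-\varepsilon}$, even for forests of monotone trees whose depth is bounded in terms of $\varepsilon$.

(b) The ratio $n^{\eta-\varepsilon}$ on forests of depth $d$, for any fixed integers $d\ge3$ and $0\le s\le d-2$, where
$$\eta=\frac{d-s-2^{-s}}{(\sqrt{d-s}+1)^2}.$$

*Proof.* The two parts share one reduction. Let $M=\nu^{1+\alpha}$ and $t=M^\gamma$, for constants $0<\alpha<c-1$ and $0<\gamma<1/2$ chosen below. There are $\nu^{O(1)}$ features, which include the vertices, and $x=(1,\dots,1)$. Each edge is turned, independently, into a possibly random tree of constant size with two properties:

- (i) the vertices of the edge secure the tree;
- (ii) a fixed set of at most $t$ features secures the tree of a uniformly random $c$-set with probability $O(t/M)$.

We show that a ratio $\nu^{\gamma\alpha-\xi}$, for any fixed $\xi>0$, then contradicts the conjecture.

Choose $\kappa$ with $\gamma<\kappa<\min(1/2,\gamma+\xi)$. Choose $\beta\in(0,\alpha)$ with $\kappa(1+\beta)>\gamma(1+\alpha)$, and let $K=\lceil\nu^{\kappa(1+\beta)}\rceil$. Accept at once if the number of edges lies outside $[2K,2M]$. This has probability $o(1)$ in the random case, where the expected number of edges is $\Theta(M)$ and at most $M$.

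Otherwise, take the trees of the edges and add, for each vertex, a tree that outputs that feature. This makes every vertex a path feature. If there are now $m_0$ trees, add $m_0-2K+1$ trees that are constantly $1$. A set secures a majority exactly when it secures $K$ nonconstant trees. Also $|F|=O(M)$. Run the approximation algorithm, repeated to make its error probability $o(1)$, and accept if it finds a solution of size at most $t$.

In the dense case, (i) gives $\mathrm{opt}\le\nu^\kappa$ for both problems. The output then has size at most $\nu^{\kappa+\gamma\alpha-\xi}\le t$.

In the random case, fix $S$ with $|S|\le t$. The number of edges whose trees are secured by $S$ is a sum of independent indicators, with mean $O(t)$ by (ii). By the Chernoff bound, it exceeds $t\log_2^2\nu$ with probability at most $2^{-t\log_2^2\nu}$ for large $\nu$. There are $\nu^{O(t)}$ choices of $S$. So with probability $1-o(1)$, every such set secures at most $t\log_2^2\nu+t<K$ nonconstant trees, and we reject.

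(a) Let the tree of an edge be the conjunction of its vertices. Take $\alpha=1$ and $\gamma=\frac12\bigl(1-\frac1{c-1}\bigr)$. Then $(t/\nu)^c=t/M$, which gives (ii). Since $|F|=O(\nu^2)$, every exponent of $|F|$ below $\gamma/2$ is excluded. This tends to $1/4$ as $c$ grows.

(b) Put $D=d-s$, $c=2^{d-1}$ and $z=\sqrt D/(\sqrt D+1)$. Define a real number $n_0$, and then $t$ and $M$, by
$$\nu=n_0^{\,z+2^{-s}(1-z)},\qquad t=n_0^{\,z},\qquad M=n_0^{\sqrt D}.$$
Then $\gamma=1/(\sqrt D+1)<1/2$ and $1<1+\alpha\le\sqrt D+1<c$. Moreover,
$$t/\nu=(t/n_0)^{2^{-s}},\qquad t/M=(t/n_0)^D.$$

Introduce $\lceil n_0\rceil$ new features. The tree of an edge is a complete binary tree of depth $d$. Its $c$ lowest internal nodes test the vertices of the edge, in random order, and output the tested value. Its other internal nodes test distinct new features chosen uniformly at random. Property (i) is immediate.

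To prove (ii), give weight $2^{-s}$ to each lowest internal node and weight $1$ to every other internal node. Let $E_g$ be the least weight of a set of nodes whose features secure a subtree of depth $g$. To secure a larger subtree, one must secure its $1$-child, and either fix its root or secure its $0$-child too. Thus
$$E_1=2^{-s},\qquad E_{g+1}\ge E_g+\min(1,E_g).$$
It follows that $E_{s+1}\ge1$ and $E_d\ge D$. The features of a given set of nodes of weight $E$ all lie in $S$ with probability at most $(t/n_0)^E$. A union bound over the constantly many sets of nodes gives (ii).

The forest has $n=\Theta(n_0)$ features, and
$$\log_{n_0}\nu^{\gamma\alpha}=\frac{\sqrt D}{\sqrt D+1}-\frac{\sqrt D+2^{-s}}{(\sqrt D+1)^2}=\eta.\qquad∎$$

**Discussion on the approximation bounds.** Part (a) matches Theorem 1. Replacing the labels $0,1$ by $-1,1$ shows that it also matches Theorem 3.

In part (b), we have $\eta=\theta_{d-s}\bigl(1-2^{-s}/(d-s)\bigr)$. The choice $s=\lceil\frac12\log_2d\rceil$ gives $\eta=\theta_d-O(d^{-3/2}\log d)$, while
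$$\theta_d=1-2/\sqrt d+3/d+O(d^{-3/2}).$$
Already for $d=3$ and $s=0$, part (b) excludes every ratio $n^{0.26}$. Under Conjecture 1, no polynomial-time algorithm therefore attains the ratio $O(\log n)$ on forests.

## 6 CONCLUSION

Minimum-size majoritary reasons, their path-restricted version and tree-specific explanations can all be approximated within $O(|F|^{1/4+\varepsilon})$ in polynomial time. Under the Dense-versus-Random conjecture, this exponent is the threshold for each of them.

These are worst-case, asymptotic results. The degree of the running time grows as $1/\varepsilon$, and we make no claim about practical speed. Three questions remain:

- The upper and lower exponents for a fixed depth are close but not equal.
- For conjunctions, the bound of [7] depends only on the number of trees, whereas ours depends on their total size. We do not know whether the ratio $m^{1/4+\varepsilon}$ is attainable for all forests of polylogarithmic depth.
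- It is open whether the threshold $1/4$ follows from a worst-case assumption.
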